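# Covariance Fitting and Dimension-Free Likelihood Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples make the Gaussian likelihood of a linear covariance model unimodal. For every model with $q$ parameters and arbitrary convex constraints, $O(q)$ samples suffice for the likelihood to have exactly one stationary point with high probability. The constant is absolute: it depends neither on the dimension $p$ of the data nor on the conditioning of the model. The order $q$ cannot be improved. Our approach bounds the outward slope of the likelihood uniformly over the model. It also shows that repeated covariance fitting reaches the global maximum from any starting point. The best previous finite-sample guarantee for these models was local and required about $14p$ samples. We show that no fixed multiple of $p$ ensures unimodality, even without inequality constraints.

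## 1 Introduction

Estimating a covariance matrix that depends linearly on unknown parameters is a long-standing task in statistics and signal processing [1, 2]. Variance components, stationary time series, covariance graphs and Brownian motion trees all lead to such models [2–5]. The standard estimator maximizes the Gaussian likelihood of a dataset
$$\mathcal D=\{y_1,\dots,y_n\},\qquad y_i\in\mathbb R^p .$$
The log-likelihood is not concave and can have many local maxima [5, 6]. A numerical search may therefore return a point to which the theory of maximum likelihood does not apply.

In this paper, we ask how large $n$ must be for the spurious maxima to disappear. Earlier guarantees fall into two classes:

1. The first class is *local*. Zwiernik, Uhler and Richards [5] showed that the log-likelihood is concave on the matrices dominated by twice the sample covariance. This region contains the true covariance with high probability once $n\approx14p$, and they propose treating the problem as convex from that sample size on. The region is empty when $n<p$, and the argument does not exclude maxima outside it.

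2. The second class relies on *convergence to the expected likelihood*. It includes large-sample uniqueness results for particular Gaussian models [7, 8]. It also includes the general theory of Mei, Bai and Montanari [9], which needs on the order of $q\ln q$ samples for $q$ parameters. That theory assumes a bounded parameter set and uniform bounds on derivatives. These bounds fail near singular covariance matrices, where spurious maxima can occur.

To our knowledge, it has remained open what sample size guarantees unimodality for all linear covariance models, and whether it must grow with $p$.

We answer this question by bounding the outward slope of the likelihood. We compute the maximum using the covariance-fitting approach of Zachariah, Stoica and Schön [10], which builds on [11]. Those authors replace the likelihood by a convex criterion. They then bound the error of the resulting predictor by comparing the minimizer of the criterion with a reference point. We apply such a comparison to each step of our algorithm. For $n\ge Cq$, with high probability, the likelihood:

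- has exactly one stationary point in the entire model,
- attains its global maximum there,
- yields a squared relative error of order $q/n$,
- is maximized by repeated covariance fitting from any starting point.

Our contributions also include a matching lower bound, a version for a single long data record, and a packing bound that removes all dependence on $p$.

Section 2 states the estimation problem. Section 3 relates it to covariance fitting, and Section 4 bounds the size of a linear model. The two are combined in Section 5. Section 6 gives examples, including models for which fewer samples do not suffice.

*Notation:* $\|X\|_F$ and $\|X\|$ are the Frobenius and spectral norms. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

*Abbreviations:* Maximum likelihood (ML).

## 2 Estimation problem

Let $G_0,\dots,G_q$ be symmetric $p\times p$ matrices, where $G_1,\dots,G_q$ span a space $\mathcal L$ of dimension $q\geq1$. Let $\Theta\subseteq\mathbb R^q$ be closed and convex. The model is the convex set
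$$\mathcal C=\Big\{\Sigma=G_0+\sum_{k=1}^q\theta_kG_k\;:\;\theta\in\Theta,\ \Sigma\succ0\Big\}.\tag{1}$$
We call it *unconstrained* when $\Theta=\mathbb R^q$. The samples are independent $\mathcal N(0,\Sigma_\star)$ vectors with $\Sigma_\star\in\mathcal C$. Writing $Z=n^{-1}\sum_iy_iy_i^\top$, the ML estimate minimizes
$$\boxed{\ell(\Sigma)=\ln\det\Sigma+\operatorname{tr}\{Z\Sigma^{-1}\}}\tag{2}$$
over $\mathcal C$.

A point of $\mathcal C$ is *stationary* if the derivative of $\ell$ toward every other point of $\mathcal C$ is nonnegative. This covers all local minima, including those at active constraints, and all solutions of the likelihood equations in $\mathcal C$.

Errors are measured by the relative norm $\|X\|_\star=\|\Sigma_\star^{-1/2}X\Sigma_\star^{-1/2}\|_F$ and by the divergence
$$\Delta(\Sigma)=S(\Sigma_\star,\Sigma),\qquad S(X,Y)=\operatorname{tr}\{XY^{-1}-I\}-\ln\det(XY^{-1}).$$
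Here $S(X,Y)$ is twice the Kullback–Leibler divergence between $\mathcal N(0,X)$ and $\mathcal N(0,Y)$.

In some models, one long vector is as informative as many short ones. To account for this, let $\nu\ge1$ be any number such that
$$\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2\;\ge\;\nu\,\|\Sigma^{-1/2}H\Sigma^{-1/2}\|^2\quad\text{for all }\Sigma\in\mathcal C,\ H\in\mathcal L.\tag{3}$$
The choice $\nu=1$ is valid in every model.

Multiplying the data by $\Sigma_\star^{-1/2}$ gives a model of the same form, with the same $q$ and $\nu$. It changes $\ell$ by a constant and preserves the other criteria used below. In the analysis we therefore take $\Sigma_\star=I$, and write
$$E=\Sigma-I\in\mathcal L,\qquad B=\Sigma^{-1}-I=-\Sigma^{-1}E .$$

*Remark 1.* If the samples have an unknown common mean, then $n-1$ orthonormal contrasts are independent $\mathcal N(0,\Sigma_\star)$ vectors. The results thus hold for the restricted likelihood, with $n-1$ in place of $n$. ◇

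## 3 Covariance-fitting criterion

After expansion, the criterion of [10] is $\operatorname{tr}\{Z\Sigma^{-1}\}+\operatorname{tr}\{\Sigma\}$. Applying it to data whitened by a matrix $\Sigma'\succ0$ gives
$$\boxed{V(\Sigma;\Sigma')=\operatorname{tr}\{Z\Sigma^{-1}\}+\operatorname{tr}\{\Sigma'^{-1}\Sigma\}.}\tag{4}$$
The following connection with the likelihood is known from reweighted methods for sparse estimation [12, 13].

**Result 1.** *The criterion (4) is convex in $\Sigma$. A point $\Sigma'\in\mathcal C$ is stationary if and only if it minimizes $V(\cdot\,;\Sigma')$ over $\mathcal C$.*

*Proof.* The matrix inverse is convex on positive definite matrices. At $\Sigma'$, the functions $\ell$ and $V(\cdot\,;\Sigma')$ have the same gradient. ∎

We now compare a covariance fit with the true covariance. The *outward slope* of a function at $\Sigma=I+E$ is its derivative in the direction $E$. For the likelihood it equals
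$$D(\Sigma)=\|B\|_Z^2+\operatorname{tr}\{(Z-I)B\},\qquad \|X\|_Z^2\triangleq\frac1n\sum_{i=1}^n\|Xy_i\|_2^2.\tag{5}$$
This follows from $\Sigma^{-1}E=-B$ and $\Sigma^{-1}E\Sigma^{-1}=-B-B^2$.

**Result 2.** *For any dataset, the outward slope of $V(\cdot\,;\Sigma')$ at $\Sigma$ is at least $D(\Sigma)+\Delta(\Sigma)-\Delta(\Sigma')$. Every minimizer $\Sigma$ of $V(\cdot\,;\Sigma')$ over $\mathcal C$ therefore satisfies*
$$\boxed{\Delta(\Sigma)\le\Delta(\Sigma')-D(\Sigma).}\tag{6}$$
*In particular, $D\le0$ at every stationary point.*

*Proof.* The slope is
$$\operatorname{tr}\{Z(B+B^2)\}+\operatorname{tr}\{\Sigma'^{-1}E\}=D(\Sigma)+\operatorname{tr}\{\Sigma^{-1}-\Sigma'^{-1}\}+\operatorname{tr}\{\Sigma'^{-1}\Sigma-I\}.$$
The last term is at least $\ln\det\Sigma-\ln\det\Sigma'$, which gives the first claim. At a minimizer the slope is nonpositive, since the segment toward $I$ lies in $\mathcal C$. The final claim follows from Result 1. ∎

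Thus a covariance fit moves closer to the truth whenever $D$ is positive at its solution. Uniqueness and convergence will both follow once $D$ is shown to be positive outside a small neighbourhood of the truth.

*Remark 2.* Inequality (6) is related to the three-point inequality for Bregman proximal methods [14]. ◇

## 4 Size of a linear covariance model

At a fixed point of the model, $D(\Sigma)$ has mean $\|B\|_F^2$. The difficulty is to control it at all points simultaneously. The model may be unbounded, and $B$ is a rational function of $\theta$ whose degree can be as large as $p$. Covering arguments based on the range of $\theta$, or on this degree, would reintroduce the conditioning or the dimension.

For symmetric matrices, define
$$\operatorname{dist}(E,E')=\big\|(I+E^2)^{-1/2}(E-E')(I+E'^2)^{-1/2}\big\|_F .\tag{7}$$
This is the chordal distance [15] between the graphs of $E$ and $E'$. An eigenvalue $e$ of $E$ contributes $e^2/(1+e^2)$ to $\operatorname{dist}(E,0)^2$. A ball in this distance can therefore contain arbitrarily large matrices.

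**Result 3.** *Let $0<\varepsilon\le1\le R$. Suppose $E_1,\dots,E_M\in\mathcal L$ satisfy $\operatorname{dist}(E_i,0)\le R$, and $\operatorname{dist}(E_i,E_j)\ge\varepsilon$ for $i\ne j$. Then*
$$M\le(8R/\varepsilon)^{3q}.\tag{8}$$

*Proof.* See Appendix A. ∎

*Remark 3.* The bound plays the role of Haussler's packing lemma [16] for matrices that need not commute. Its proof combines Plücker coordinates with the argument behind the Welch bound [17]. ◇

## 5 Maximum likelihood via covariance fitting

Throughout this section, $t\ge1$ and
$$\boxed{n\nu\;\ge\;C_0\big(q\ln(2\nu)+t\big),}\tag{9}$$
where $C_0$ is a sufficiently large absolute constant. Taking $\nu=1$ shows that $n\ge C_0(q+t)$ is enough in every model.

### 5.1 Properties of the likelihood

Define the neighbourhood
$$\mathcal U=\{\Sigma\in\mathcal C:\|E\|_F\le\sqrt\nu/20\}.$$
By (3), any $E\in\mathcal L$ of this size has $\|E\|\le1/20$. Hence $\mathcal U$ is compact and convex.

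**Result 4.** *Under (9), the following statements hold together with probability at least $1-e^{-t}$.*

1. *On $\mathcal U$, the second derivatives of $\operatorname{tr}\{Z\Sigma^{-1}\}$ and of $\ell$ in any direction $H\in\mathcal L$ are at least $\frac32\|H\|_F^2$ and $\frac13\|H\|_F^2$, respectively.*
2. *On $\mathcal U$, we have $D(\Sigma)\ge\frac13\|E\|_F^2-\eta\|E\|_F$, where $\eta=C\sqrt{(q+t)/n}$.*
3. *At every $\Sigma\in\mathcal C$ with $\|E\|_F\ge\sqrt\nu/40$, we have $D(\Sigma)\ge2^{-17}\nu$.*

*Proof.* See Appendix B. ∎

This leads to our main result.

**Result 5.** *Consider any model (1) and any $\Sigma_\star\in\mathcal C$. Under (9), with probability at least $1-e^{-t}$, the likelihood has exactly one stationary point $\widehat\Sigma$ in $\mathcal C$. This point is the global ML estimate, and*
$$\|\widehat\Sigma-\Sigma_\star\|_\star^2\le C\,\frac{q+t}{n}.\tag{10}$$

*Proof.* Work on the event of Result 4. Outside $\mathcal U$ the outward slope is positive. Moving toward $I$ therefore decreases $\ell$ until $\mathcal U$ is reached. Since $\mathcal U$ is compact, a global minimizer exists, and it is stationary.

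By Result 2, every stationary point has $D\le0$, so it lies in $\mathcal U$. There $\ell$ is strictly convex and has at most one stationary point. Finally, $D(\widehat\Sigma)\le0$ gives $\|\widehat\Sigma-I\|_F\le3\eta$. ∎

*Remark 4.* The result permits $p$ to be arbitrarily larger than $n$, in which case $Z$ is singular. The order of (10) matches the Cramér–Rao bound, which equals $2q/n$ in an unconstrained model. ◇

### 5.2 Computing the global maximum

Reweighting the criterion (4) gives the following method.

> **Algorithm 1: Repeated covariance fitting**
>
> 1. Input: $Z$ and any $\Sigma_0\in\mathcal C$.
> 2. For $j=0,1,2,\dots$, choose $\Sigma_{j+1}\in\arg\min_{\Sigma\in\mathcal C}V(\Sigma;\Sigma_j)$.

Each step is a convex problem, and it is a semidefinite program when $\Theta$ is a polyhedron. The iteration is the majorization scheme of [12, 13], applied to (1). What is new is the following global guarantee.

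**Result 6.** *On the event of Result 4, all minima in Algorithm 1 are attained, for every $\Sigma_0\in\mathcal C$. With $j_0=\lceil2^{17}\Delta(\Sigma_0)/\nu\rceil+1$,*
$$\|\Sigma_j-\widehat\Sigma\|_\star\le\frac{\sqrt\nu}{10}\Big(\frac34\Big)^{j-j_0},\qquad j\ge j_0.\tag{11}$$

*Proof.* See Appendix C. ∎

*Remark 5.* If $\Sigma_\star\preceq\Sigma_0\preceq\kappa\Sigma_\star$, then $\Delta(\Sigma_0)\le p\ln\kappa$. The global ML estimate is then found to accuracy $\varepsilon\le1/2$ by solving $O(p\ln\kappa+\ln(1/\varepsilon))$ convex problems. The starting point may depend on the data. ◇

## 6 Examples

### 6.1 Standard models

We fix $t$ in this subsection. A model with $q$ variance components has a unimodal likelihood after $O(q)$ replicates, whatever its design matrices and their size. Toeplitz models and Brownian motion trees have $q\le2p$, so $O(p)$ samples suffice. A covariance graph with $m$ edges requires $O(p+m)$ samples.

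Condition (9) can also hold with $n=1$. Consider one record of length $p$ from a stationary process whose covariances vanish at lags $q$ and above, constrained by $aI\preceq\Sigma\preceq bI$. A matrix $H\in\mathcal L$ with diagonals $h_k$ satisfies
$$\|H\|^2\le2q\sum_{|k|<q}h_k^2,\qquad\|H\|_F^2\ge(p-q)\sum_{|k|<q}h_k^2 .$$
Thus (3) holds with $\nu=(a/b)^2(p-q)/(2q)$. A record of length $O\big((b/a)^2q^2\ln(2q)\big)$ is therefore sufficient.

### 6.2 Models with too few samples

**Result 7.** *In each case below, there is a model (1) with $\Sigma_\star=I$ for which the stated conclusion holds with probability tending to one as $p\to\infty$.*

1. *Let $p=q+1$ and $n\le q/3$. In an unconstrained model, the likelihood is unbounded.*
2. *Let $q=p(p-1)/2+1$ and $2p\le n\le cq$. In a model with one convex constraint, the likelihood has at least two local maxima.*
3. *Let $p=3d+1$ and $2p\le n\le p^{5/4}/\ln p$. In an unconstrained model, the likelihood has at least two local maxima.*

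*In cases 2 and 3, the global maximum is attained, but not in the region $\{\Sigma\prec2Z\}$.*

*Proof.* See Appendix D. ∎

The first case is an instance of a known mechanism for unbounded likelihoods, cf. [18]. It shows that Result 5 needs order $q$ samples even without constraints. The second shows that order $q$ remains necessary when $n$ is far larger than $p$. The third shows that the rule $n\approx14p$ of [5] does not extend to all unconstrained models, whichever constant replaces 14.

## 7 Conclusions

We have shown that the sample size needed for a unimodal likelihood, in the worst case over linear covariance models with $q$ parameters, is $\Theta(q)$. Above this threshold, repeated covariance fitting converges to the global ML estimate from every starting point. The argument rests on a descent inequality for the covariance fit and on a dimension-free packing bound.

The results assume a correctly specified Gaussian model, and the constants have not been optimized. For unconstrained models, the worst-case threshold expressed in $p$ alone is between orders $p^{5/4}/\ln p$ and $p^2$. Determining it is left for future work.

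## Appendix A: Packing bound (8)

Set $a=R/\varepsilon\ge1$. Since $\varepsilon\le1$, there is an integer $m$ with $8qa\le m\varepsilon^2\le9qa$.

Let $\xi(E)$ be the vector of all square minors of $I_m\otimes E$, including the empty minor, divided by $\det(I+E^2)^{m/2}$. We show that the vectors $\xi(E_i)$ are nearly orthogonal, while much of their mass lies in one subspace of small dimension.

By the Cauchy–Binet formula,
$$\xi(E)^\top\xi(E')=(\det X)^m,\qquad X=(I+E^2)^{-1/2}(I+EE')(I+E'^2)^{-1/2}.$$
In particular, $\xi(E)$ is a unit vector. The matrix
$$O(E)=\begin{bmatrix}I&-E\\E&I\end{bmatrix}\big(I_2\otimes(I+E^2)^{-1/2}\big)$$
is orthogonal. The first block column of $O(E)^\top O(E')$ consists of $X$ and a matrix $Y$ with $\|Y\|_F=\operatorname{dist}(E,E')$. Hence $(\det X)^2=\det(I-Y^\top Y)\le e^{-\|Y\|_F^2}$, and
$$\big(\xi(E_i)^\top\xi(E_j)\big)^2\le e^{-8qa},\qquad i\ne j.\tag{12}$$

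Let $e_1,\dots,e_p$ be the eigenvalues of $E$. Again by Cauchy–Binet, the squared norm of the entries of $\xi(E)$ that are minors of order $k$ is the coefficient of $x^k$ in
$$\prod_{l=1}^p\Big(\frac{1+xe_l^2}{1+e_l^2}\Big)^m.$$
These coefficients form a probability distribution with mean $m\operatorname{dist}(E,0)^2$. By Markov's inequality, at least half of the squared norm of each $\xi(E_i)$ lies in orders up to $K=\lfloor2mR^2\rfloor\le18qa^3$.

The minors of order at most $K$ form a vector-valued polynomial of degree at most $K$ in the $q$ coordinates of $E$. Its coefficient vectors, padded with zeros in the higher orders, span a space of dimension
$$N\le\binom{K+q}{q}\le(52a^3)^q .$$
The orthogonal projector $P$ onto this space therefore satisfies $\|P\xi(E_i)\|_2^2\ge1/2$.

Put $T=\sum_i\xi(E_i)\xi(E_i)^\top$. The Cauchy–Schwarz inequality and (12) give
$$\frac{M^2}{4}\le(\operatorname{tr}\{PT\})^2\le N\|T\|_F^2\le NM+NM^2e^{-8qa}.$$
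Since $8N\le(416a^3)^q\le e^{8qa}$, the last term is at most $M^2/8$. It follows that $M\le8N\le(8a)^{3q}$. ∎

## Appendix B: Derivation of slope bounds

Write $\gamma=1/C_0$. The constants $C$ in this appendix do not depend on $\gamma$, which is chosen small at the end.

### B.1 Tail bounds

We use the standard inequality for Gaussian quadratic forms [19, Example 2.12]. For a fixed symmetric $X$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|\operatorname{tr}\{(Z-I)X\}|\le2\|X\|_F\sqrt{x/n}+2\|X\|\,x/n.\tag{13}$$
Applied to $X^2$, it gives with the same probability
$$\|X\|_Z\le\|X\|_F+\|X\|\sqrt{2x/n}.\tag{14}$$

We also need a lower tail. If $X\neq0$ satisfies $\|X\|_F^2\ge\nu\|X\|^2$, and $0<\delta<1$, then
$$\Pr\{\|X\|_Z^2\le\delta\|X\|_F^2\}\le(e\delta)^{n\nu/2}.\tag{15}$$
To see this, normalize $\|X\|_F=1$, so that the eigenvalues $x_l$ satisfy $\nu x_l^2\le1$. For $\alpha>0$, concavity of the logarithm gives
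$$\mathrm E\big[e^{-\alpha n\nu\|X\|_Z^2/2}\big]=\prod_l(1+\alpha\nu x_l^2)^{-n/2}\le(1+\alpha)^{-n\nu/2}.$$
Markov's inequality with $1+\alpha=1/\delta$ yields (15).

### B.2 Inside the neighbourhood

The Frobenius unit sphere of $\mathcal L$ has a $1/4$-net with at most $9^q$ points. The norm of a linear or quadratic form is at most twice its largest absolute value on this net. By (3), each net point has $\|H\|\le\nu^{-1/2}$.

Apply (13) to $H$ and $H^2$ at all net points, with $x=C(q+t)$. By (9), $x\le C\gamma n\nu$. For small $\gamma$, with probability at least $1-e^{-t}/2$, all $H\in\mathcal L$ satisfy
$$|\operatorname{tr}\{(Z-I)H\}|\le\eta\|H\|_F,\qquad0.95\|H\|_F\le\|H\|_Z\le1.05\|H\|_F,\tag{16}$$
where $\eta=8\sqrt{x/n}\le\sqrt\nu/240$.

Let $\Sigma\in\mathcal U$ and $A=\Sigma^{-1}$. The eigenvalues of $A$ lie in $[20/21,20/19]$. Since $HA=H-HAE$,
$$\|HA\|_Z\ge\|H\|_Z-\|H\|\,\|A\|\,\|E\|_Z\ge\Big(0.95-\frac{1.05}{19}\Big)\|H\|_F\ge0.89\|H\|_F .$$
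The second derivative of $\operatorname{tr}\{Z\Sigma^{-1}\}$ in the direction $H$ is therefore
$$2\operatorname{tr}\{ZAHAHA\}\ge\tfrac{40}{21}\|HA\|_Z^2\ge\tfrac32\|H\|_F^2.$$
That of $\ln\det\Sigma$ is $-\operatorname{tr}\{AHAH\}\ge-(20/19)^2\|H\|_F^2$. This proves statement 1.

The derivative of $\ell$ at $I$ in the direction $E$ is $\operatorname{tr}\{(I-Z)E\}\ge-\eta\|E\|_F$. Integrating the second derivative from $I$ to $\Sigma$ proves statement 2.

For $\Sigma\in\mathcal U$ with $\|E\|_F\ge\sqrt\nu/40$, statement 2 gives $D\ge\|E\|_F^2/6\ge2^{-17}\nu$. It remains to prove statement 3 outside $\mathcal U$.

### B.3 Outside the neighbourhood

Since $E=-\Sigma B$, condition (3) gives $\|E\|_F\le(1+\|E\|_F/\sqrt\nu)\|B\|_F$. Thus $\|B\|_F\ge\sqrt\nu/21$ outside $\mathcal U$. It suffices to treat the shells
$$\mathcal B_s=\big\{B:\ \Sigma\in\mathcal C,\ s\sqrt\nu/32\le\|B\|_F\le s\sqrt\nu/16\big\},\qquad s=1,2,4,\dots$$
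Because $B=-\Sigma^{-1/2}E\Sigma^{-1/2}$, condition (3) also gives $\|B\|\le\|B\|_F/\sqrt\nu\le s/16$ on $\mathcal B_s$.

*Covering a shell.* If $B\in\mathcal B_s$ has eigenvalues $b_l$, then
$$\operatorname{dist}(E,0)^2=\sum_l\frac{b_l^2}{(1+b_l)^2+b_l^2}\le2\|B\|_F^2\le s^2\nu .$$
Moreover,
$$\|\Sigma^{-1}(I+E^2)^{1/2}\|^2=\|(I+B)^2+B^2\|\le2s^2 .$$
For two points of the shell, the identity $B-B'=\Sigma^{-1}(E'-E)\Sigma'^{-1}$ therefore implies
$$\|B-B'\|_F\le2s^2\operatorname{dist}(E,E').$$

For $i\ge0$, let $\varepsilon_i=2^{-11-i}$, and let $\mathcal M_i$ be a maximal $\varepsilon_i$-separated subset of $\mathcal B_s$ in Frobenius norm. Define
$$\tau=q\ln(2s\nu)+t,\qquad\lambda=\log_2(2s)\le2\sqrt s .$$
Result 3 and condition (9) give
$$\ln|\mathcal M_i|\le3q\ln(16s^3\sqrt\nu/\varepsilon_i)\le C(i+1)\tau,\qquad\tau\le\gamma n\nu\lambda.\tag{17}$$

*A union bound.* Put $x_i=C_1(i+1)\tau$, where $C_1$ is a large absolute constant. We require the following events:

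- Every $X\in\mathcal M_0$ satisfies (13) with $x=x_0$.
- For each $i$, every difference $X$ between a point of $\mathcal M_{i+1}$ and a point of $\mathcal M_i$ satisfies (13) and (14) with $x=x_i$.
- Every $X\in\mathcal M_0$ satisfies $\|X\|_Z^2\ge\|X\|_F^2/(16\sqrt s)$.

By (17), the first two requirements fail with total probability at most $e^{-5\tau}/2$. By (15), the third fails with probability at most
$$|\mathcal M_0|\,(2s)^{-n\nu/4}\le\exp\Big(C\tau-\frac{\tau\ln2}{4\gamma}\Big)\le\tfrac12e^{-5\tau}$$
for small $\gamma$. Since $e^{-5\tau}\le e^{-t}(2s)^{-5}$, the failure probability summed over all shells is below $e^{-t}/2$.

*Chaining.* Given $B\in\mathcal B_s$, choose $B_i\in\mathcal M_i$ within distance $\varepsilon_i$ of $B$. Then $B=B_0+\sum_{i\geq0}(B_{i+1}-B_i)$. Both the Frobenius and spectral norms of the $i$th difference are at most $2\varepsilon_i$. Also, $x_i/n\le C(i+1)\gamma\nu\lambda$. Hence
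$$\begin{aligned}|\operatorname{tr}\{(Z-I)B\}|&\le2s\Big(\sqrt{\frac{\nu x_0}{n}}+\frac{x_0}{n}\Big)+\sum_i4\varepsilon_i\Big(\sqrt{\frac{x_i}{n}}+\frac{x_i}{n}\Big)\\&\le C\sqrt\gamma\,s^{3/2}\nu .\end{aligned}$$
In the same way, for small $\gamma$,
$$\begin{aligned}\|B\|_Z&\ge\|B_0\|_Z-\sum_i2\varepsilon_i\big(1+\sqrt{2x_i/n}\big)\\&\ge2^{-7}s^{3/4}\sqrt\nu-2^{-9}-C\sqrt{\gamma\nu\lambda}\;\ge\;2^{-8}s^{3/4}\sqrt\nu .\end{aligned}$$
Inserting these bounds into (5) gives
$$D(\Sigma)\ge(2^{-16}-C\sqrt\gamma)\,s^{3/2}\nu\ge2^{-17}\nu$$
for small $\gamma$. Together with B.2, this proves Result 4. ∎

## Appendix C: Convergence bound (11)

*Existence of the iterates.* The set $\mathcal U\cup\{\Sigma\in\mathcal C:\Delta(\Sigma)\le\Delta(\Sigma_j)\}$ is compact. Outside it, $V(\cdot\,;\Sigma_j)$ has positive outward slope by Results 2 and 4. Moving toward $I$ thus decreases $V$ until the compact set is reached. Hence the minimum is attained.

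*Entering the neighbourhood.* Let $\mathcal U'=\{\Sigma\in\mathcal C:\|E\|_F\le\sqrt\nu/40\}$. By (6) and Result 4, each step either ends in $\mathcal U'$ or decreases $\Delta$ by at least $2^{-17}\nu$. Since $\Delta\ge0$, some iterate with index at most $j_0$ lies in $\mathcal U'$.

We have $\Delta(\Sigma)=\sum_lh(e_l)$, where the $e_l$ are the eigenvalues of $E$, $h(0)=0$ and $h'(x)=x/(1+x)^2$. Thus $\Delta$ increases along rays from $I$, and
$$0.45\|E\|_F^2\le\Delta(\Sigma)\le0.56\|E\|_F^2\quad\text{on }\mathcal U.$$
It follows that $\Delta\le0.14\,\nu/400$ on $\mathcal U'$, whereas $\Delta\ge0.45\,\nu/400$ outside $\mathcal U$. Once the first bound holds, each further step preserves it, because the step ends in $\mathcal U'$ or decreases $\Delta$. Therefore $\Sigma_j\in\mathcal U$ for all $j\ge j_0$.

*Contraction.* Write $f(\Sigma)=\operatorname{tr}\{Z\Sigma^{-1}\}$ and $H=\Sigma_{j+1}-\widehat\Sigma$, with $j\geq j_0$. The optimality conditions for $\Sigma_{j+1}$ and $\widehat\Sigma$ give
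$$\operatorname{tr}\{(\nabla f(\Sigma_{j+1})+\Sigma_j^{-1})H\}\le0\le\operatorname{tr}\{(\nabla f(\widehat\Sigma)+\widehat\Sigma^{-1})H\}.$$
Using the curvature of $f$ on $\mathcal U$, we obtain
$$\tfrac32\|H\|_F^2\le\operatorname{tr}\{(\widehat\Sigma^{-1}-\Sigma_j^{-1})H\}\le(20/19)^2\,\|\Sigma_j-\widehat\Sigma\|_F\,\|H\|_F .$$
The error thus contracts by a factor of at most $3/4$ per step. The diameter of $\mathcal U$ is at most $\sqrt\nu/10$, which gives (11). ∎

## Appendix D: Models with too few samples

### D.1 Unbounded likelihood

Take
$$\Sigma=\begin{bmatrix}I_q&\theta\\\theta^\top&1\end{bmatrix},$$
which is positive definite exactly when $\|\theta\|_2<1$. Write the $n\times p$ data matrix as $[Y\ z]$.

The minimum-norm solution of $Y\theta=z$ has squared norm $z^\top(YY^\top)^{-1}z$. This is distributed as a ratio $\chi^2_n/\chi^2_{q-n+1}$ of independent variables, so it is below one with probability tending to one. The solutions form an affine space of positive dimension, within which $\|\theta\|_2$ can then approach one from below. On this space, $\ell=\ln(1-\|\theta\|_2^2)+\text{const}$, which is unbounded below.

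### D.2 A convex constraint

This model and the next have the form $\Sigma=\operatorname{diag}(\Sigma',\sigma)$ with a scalar $\sigma$. Let $Z'$ and $w$ be the corresponding diagonal blocks of $Z$. Then
$$\ell=\ell_0(\Sigma')+\phi(\sigma),\qquad\phi(\sigma)=\ln\sigma+w/\sigma,$$
where $\ell_0$ is (2) formed with $Z'$.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [20]. Since $n\ge2p$, with probability tending to one,
$$I/20\preceq Z\preceq3I,\qquad|w-1|\le0.1.\tag{18}$$
On this event, $\ell$ has compact sublevel sets, and
$$\phi\ge0.8,\qquad\phi(3)-\phi(1)\ge0.3.$$
In both models we show that the minimum over $\{\sigma\le3\}$ has $\sigma<3$ and is not global. It is then a spurious local minimum. Every global minimizer has $\sigma>3>2w$ and so violates $\Sigma\prec2Z$.

For case 2, put $\rho=(p-1)/\sqrt n$. Taking $c$ small makes $\rho$ exceed any required constant. Let $\Sigma'$ be a free symmetric matrix, and impose
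$$\sigma\ge1+40\rho\,\|\Sigma'-I\|_F .$$
The variable $\|Z'-I\|_F^2$ has mean $p(p-1)/n$ and variance $O(p^2/n^2)$. We may therefore assume that $\rho/2\le\|Z'-I\|_F\le2\rho$.

If $\sigma\le3$, then $\|\Sigma'^{-1}-I\|_F\le1/(10\rho)$, and
$$\ell_0(\Sigma')-\ell_0(I)=S(I,\Sigma')+\operatorname{tr}\{(Z'-I)(\Sigma'^{-1}-I)\}\ge-0.2.$$
Thus all points with $\sigma=3$ have a larger value of $\ell$ than the point $(I,1)$. Moreover, $\ell>\ell_0(I)$ throughout $\{\sigma\le3\}$.

The point $(Z',1+80\rho^2)$ is feasible. Since $x-1-\ln x\ge(x-1)^2/18$ on $(0,3]$, its value is at most
$$\ell_0(I)-\rho^2/72+\ln(1+80\rho^2)+1.1.$$
For large $\rho$ this is below $\ell_0(I)$, which proves case 2.

### D.3 No constraints

Partition $\Sigma'$ into $3\times3$ blocks of size $d$, and consider the affine model
$$\Sigma'_{12}=0,\qquad\sigma=1+d^2u(\Sigma'),\qquad u(\Sigma')=\operatorname{tr}\{\Sigma'_{33}\}/d-1.$$
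We show that the minimizer of $\ell_0$ has a small upward bias in $u$, which the last coordinate amplifies.

*The minimizer of $\ell_0$.* Let the index $a$ denote the first two blocks together, and put $\Lambda=\operatorname{diag}(Z_{11},Z_{22})$. Parameterize $\Sigma'$ by $\Sigma'_{aa}$, the regression coefficients $\beta$ of block 3 on block $a$, and the residual covariance $\Omega$. The minimizer $\widetilde\Sigma$ of $\ell_0$ has parameters
$$\Lambda,\qquad\widetilde\beta=Z_{aa}^{-1}Z_{a3},\qquad\widetilde\Omega=Z_{33}-\widetilde\beta^\top Z_{aa}\widetilde\beta .$$
Indeed, factoring the likelihood gives
$$\ell_0(\Sigma')-\ell_0(\widetilde\Sigma)=S(\Lambda,\Sigma'_{aa})+S(\widetilde\Omega,\Omega)+\operatorname{tr}\{\Omega^{-1}(\beta-\widetilde\beta)^\top Z_{aa}(\beta-\widetilde\beta)\}.$$
By the chain rule for relative entropy, $S(\widetilde\Sigma,\Sigma')$ is the same expression with $\Lambda$ in place of $Z_{aa}$. By (18), $\Lambda\preceq60Z_{aa}$. Marginalization cannot increase relative entropy, so
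$$\ell_0(\Sigma')-\ell_0(\widetilde\Sigma)\ge S(\widetilde\Sigma_{33},\Sigma'_{33})/60.$$

Let $\mu_l$ be the eigenvalues of $\widetilde\Sigma_{33}^{-1}\Sigma'_{33}$, and put $\widetilde u=u(\widetilde\Sigma)$. Then
$$S(\widetilde\Sigma_{33},\Sigma'_{33})\ge\tfrac12\sum_l(1-\mu_l)_+^2,\qquad d\,\big(\widetilde u-u(\Sigma')\big)\le\|\widetilde\Sigma_{33}\|\sum_l(1-\mu_l)_+ .$$
Here $\widetilde\Sigma_{33}=\widetilde\Omega+\widetilde\beta^\top\Lambda\widetilde\beta\preceq60Z_{33}\preceq180I$. The Cauchy–Schwarz inequality now gives
$$\ell_0(\Sigma')-\ell_0(\widetilde\Sigma)\ge c\,d\,\big(\widetilde u-u(\Sigma')\big)_+^2.\tag{19}$$

*The bias.* Condition on the first $2d$ coordinates of the data. Then $\operatorname{tr}\{\widetilde\Sigma_{33}\}=n^{-1}\sum_{j=1}^dz_j^\top Qz_j$, where the $z_j$ are independent $\mathcal N(0,I_n)$ vectors. The matrix $Q$ has $n-2d$ unit eigenvalues, and its other eigenvalues are those of $Z_{aa}^{-1}\Lambda$.

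The latter equal $1/(1\pm r_l)$, where $r_1,\dots,r_d$ are the singular values of $Z_{11}^{-1/2}Z_{12}Z_{22}^{-1/2}$. When $I/20\preceq Z_{aa}\preceq3I$, we therefore have
$$\|Q\|\le60,\qquad\operatorname{tr}\{Q\}\ge n+2\sum_lr_l^2\ge n+\tfrac29\|Z_{12}\|_F^2 .$$
The variable $\|Z_{12}\|_F^2$ has mean $d^2/n$ and variance $O(d^2/n^2)$. With probability tending to one, the conditional mean of $\widetilde u$ is thus at least $cd^2/n^2$, and its conditional variance is at most $C/(dn)$. Since $n^3=o(d^5)$, Chebyshev's inequality gives
$$cd^2/n^2\le\widetilde u\le180$$
with probability tending to one.

*The global minimum.* On $\{0<\sigma\le3\}$ we have $u\le2/d^2=o(d^2/n^2)$. By (19), on this set,
$$\ell\ge\ell_0(\widetilde\Sigma)+cd^5/n^4\ge\ell_0(\widetilde\Sigma)+c\ln^4p .$$
At $\Sigma'=\widetilde\Sigma$, on the other hand, $\ell\le\ell_0(\widetilde\Sigma)+C\ln p$. Hence every global minimizer has $\sigma>3$.

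*The local minimum.* Suppose a minimizer over $\{\sigma\le3\}$ had $\sigma=3$, so that $u=2/d^2$. Comparison with $(I,1)$ gives $\ell_0(\Sigma')\le\ell_0(I)$. Using $x/2\le x-\ln x$ and (18),
$$\tfrac12\operatorname{tr}\{Z'\Sigma'^{-1}\}\le\ell_0(\Sigma')-\ln\det Z'\le Cd .$$
Replace $\Sigma'$ by $\Sigma'/(1+u)$. This point belongs to the model and has $\sigma=1$. The replacement increases $\ell_0$ by at most $u\operatorname{tr}\{Z'\Sigma'^{-1}\}\le C/d$, and it decreases $\phi$ by at least $0.3$. For large $d$ this is a contradiction, which proves case 3. ∎

## References

[1] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, vol. 1, 1973.

[2] J. P. Burg, D. G. Luenberger, and D. L. Wenger, "Estimation of structured covariance matrices," *Proc. IEEE*, vol. 70, 1982.

[3] D. A. Harville, "Maximum likelihood approaches to variance component estimation and to related problems," *J. Amer. Statist. Assoc.*, vol. 72, 1977.

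[4] S. Chaudhuri, M. Drton, and T. S. Richardson, "Estimation of a covariance matrix with zeros," *Biometrika*, vol. 94, 2007.

[5] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. Roy. Statist. Soc. B*, vol. 79, 2017.

[6] B. Sturmfels, S. Timme, and P. Zwiernik, "Estimating linear covariance models with numerical nonlinear algebra," *Algebraic Statistics*, vol. 11, 2020.

[7] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[8] M. Drton and T. S. Richardson, "Multimodality of the likelihood in the bivariate seemingly unrelated regressions model," *Biometrika*, vol. 91, 2004.

[9] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.

[10] D. Zachariah, P. Stoica, and T. B. Schön, "Online learning for distribution-free prediction," arXiv:1703.05060, 2017.

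[11] P. Stoica, P. Babu, and J. Li, "SPICE: A sparse covariance-based estimation method for array processing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[12] P. Stoica and P. Babu, "SPICE and LIKES: Two hyperparameter-free methods for sparse-parameter estimation," *Signal Processing*, vol. 92, 2012.

[13] D. Wipf and S. Nagarajan, "A new view of automatic relevance determination," in *Advances in Neural Information Processing Systems 20*, 2008.

[14] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[15] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: Packings in Grassmannian spaces," *Experiment. Math.*, vol. 5, 1996.

[16] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, vol. 69, 1995.

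[17] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. 20, 1974.

[18] M. Drton, C. Fox, A. Käufl, and G. Pouliot, "The maximum likelihood threshold of a path diagram," *Ann. Statist.*, vol. 47, 2019.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
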